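# Restless Bandits: The Yield of the Index Policy Need Not Converge

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $m$ of $n$ indexable restless projects are operated at each step, those of greatest index being chosen. Whittle conjectured that, as $n$ grows with $m/n\to\alpha$, the average reward per project has a limit, and that this limit equals his Lagrangian bound. The second assertion is known to be false in general. We show that in discrete time the first is false too. It fails for identical finite-state projects with distinct indices and strictly positive transition probabilities, and it fails for every $\alpha$ in a short open interval, however $m/n$ approaches $\alpha$. Indeed, for any measurable function $a$ with values in $[0,1]$, the project can be chosen so that the shortfall from the bound is the mean of $a$ over $[0,\log n]$, apart from an arbitrarily small offset and a vanishing error. One parameter of the project has to be set exactly.

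WHITTLE INDEX; INDEXABILITY; LARGE POPULATIONS; ZERO-NOISE LIMITS; TENT MAP

## 1. Introduction

A restless project is a Markov decision process with two actions, operation and rest, under either of which its state may change. One has $n$ such projects, must operate $m$ of them at each step, and seeks a large average reward. Whittle (1988) relaxed the constraint to one on average activity. This gave him an upper bound on the reward and, for the projects he called indexable, an index by which to rank them. The *index policy* operates the $m$ projects ranked highest.

His conjecture about this policy has two clauses. The first is that, as $n\to\infty$ with $m/n\to\alpha$, the reward per project tends to a limit $r_{\rm ind}(\alpha)$. The second is that this limit equals the bound. He gave a separate reason for the first: a larger population is less tightly constrained, so that its yield per project ought to rise with $n$.

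Later work has been concerned with the second clause. Weber and Weiss (1990), working in continuous time, proved it when the fluid approximation has a globally attracting equilibrium, and gave a counterexample in which the fluid approaches a cycle. Verloop (2016) extended their theorem to a wider class of priority policies. Gast, Gaujal and Yan (2020) treated discrete time, observed that the fluid dynamics are piecewise affine, and proved exponentially fast convergence at a non-singular equilibrium which attracts globally and uniformly. Where a cycle attracts instead, they describe the reward as tending to its average around the cycle. For the *optimal* policy the limit exists and equals the bound under mild conditions (Hong, Xie, Chen and Wang (2024)).

The picture left by this work is that a large population has a definite yield under the index policy, although sometimes a disappointing one. We know of no earlier examination of whether this is so. We shall show that it is not, and that on the scale of $\log n$ the yield can follow a largely arbitrary course.

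The idea is as follows. The projects can be designed so that the index policy makes the population iterate a tent map with a flat top. Each visit to the flat top starts the same unstable orbit afresh. Sampling fluctuations, of order $n^{-1/2}$, allow this orbit to be followed for a time proportional to $\log n$. The population is then thrown off it, and soon meets the flat top again. It thus repeats an initial segment of one fixed orbit, and a larger population repeats a longer segment. Averages over such segments need not converge.

The device of controlling the statistics of a map through the orbit of its turning point is due to Hofbauer and Keller (1990), who used it for quadratic maps without noise. Related failures of convergence are known for Gibbs states at low temperature (Chazottes and Hochman (2010)) and for cellular automata at low noise (Marsan and Sablik (2024)). In our problem the noise is not at our disposal, each project forgets its past geometrically fast, and the projects interact only by competing for $m$ places.

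## 2. Large populations under the index policy

We consider $n$ copies of a finite-state project in discrete time. The project has transition matrix $P_1$ and reward $g_1$ when operated, and $P_2$ and $g_2$ when rested. Given the actions, the copies move independently. If rest attracts a subsidy $\nu$, the optimal average reward $\gamma(\nu)$ of one project satisfies

$$\gamma(\nu)+f=\max\,[\,g_1+P_1f,\ \nu+g_2+P_2f\,].\tag{1}$$

The project is *indexable* if the set of states in which rest is optimal increases with $\nu$ from the empty set to the whole space. The *index* of a state is the subsidy at which it joins this set.

Call the project *positive* if all entries of $P_1$ and $P_2$ are positive. The population then has a unique equilibrium distribution under the index policy. Let $R_{\rm ind}(m)$ be its average reward, and $R_{\rm opt}(m)$ the best average reward attainable with exactly $m$ projects active. Whittle's bound is

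$$R_{\rm ind}(m)\le R_{\rm opt}(m)\le n\,r(m/n),\qquad r(\alpha)=\inf_\nu\,[\gamma(\nu)-\nu(1-\alpha)].$$

For a measurable function $a:[0,\infty)\to[0,1]$ write $\bar a(u)=u^{-1}\int_0^u a(x)\,dx$. Our main result is the following.

**Proposition 1.** *Let such a function $a$ be given, together with $\alpha_0\in(0,1)$ and $\varepsilon>0$. There exist a positive indexable project with 850 states, distinct indices and non-positive rewards, an open interval $I$ containing $\alpha_0$, and a continuous function $d:I\to[0,\varepsilon]$, such that $-\varepsilon\le r\le0$ on $I$ and*

$$R_{\rm ind}(m)/n=r(m/n)-d(m/n)-\bar a(\log n)+o(1)\tag{2}$$

*as $n\to\infty$, uniformly over $m/n\in I$. If indices may coincide, ties being settled by a suitable fixed order of the states, one can have $d=0$.*

The proof occupies Sections 3–6. We note the consequences first.

**Proposition 2.** (i) *For a suitable $a$, the project of Proposition 1 has the following property. For every $\alpha\in I$ and every sequence with $m/n\to\alpha$, the limit points of $r(\alpha)-R_{\rm ind}(m)/n$ fill the interval $[d(\alpha),d(\alpha)+1]$. This remains true if $n$ is confined to an arithmetic progression. Thus $r_{\rm ind}(\alpha)$ exists for no $\alpha$ in $I$.*

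(ii) *For each $\varepsilon\in(0,1)$ there is a positive indexable project with distinct indices and negative rewards for which, as $n\to\infty$ through even values, the ratio of costs $R_{\rm ind}(n/2)/R_{\rm opt}(n/2)$ has lower limit at most $1+\sqrt\varepsilon$ and upper limit at least $1/(2\sqrt\varepsilon)$.*

*Proof.* Let $a=1$ on the intervals $[j!,(j+1)!)$ with $j$ odd, and $a=0$ elsewhere. Then $\bar a$ has lower limit $0$ and upper limit $1$. Its oscillation between successive values of $\log n$ tends to zero along any arithmetic progression. Assertion (i) now follows from (2).

For (ii) take this $a$ and $\alpha_0=\frac12$, and subtract $\sqrt\varepsilon$ from all rewards. This leaves the indices unchanged. Hong et al. (2024) prove that $R_{\rm opt}(\alpha n)/n=r(\alpha)-O(n^{-1/2})$ for fixed $\alpha$ and integer $\alpha n$, provided the optimal relaxed policy makes the project an aperiodic unichain. A positive project satisfies this condition. The optimal cost per project therefore tends to some $c_0\in[\sqrt\varepsilon,2\sqrt\varepsilon]$, while that of the index policy is $c_0+d(\frac12)+\bar a(\log n)+o(1)$. ∎

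In the version with ties, the index policy approaches the bound along one sequence of population sizes and stays away from it along another.

## 3. The delay project

We first construct a project which makes the population obey a prescribed recursion. Divide $[-2,2]$ into consecutive intervals $J_1,\dots,J_L$ of positive length, and let $\psi_l(s)$ be the length of $J_l\cap(-\infty,s]$. Suppose given functions

$$\phi_k(s)=\phi_k(-2)+\sum_l c_{kl}\psi_l(s)\qquad(k=1,\dots,K)$$

such that

$$|c_{kl}|\le\tfrac78,\qquad \sum_k\phi_k\equiv0.\tag{3}$$

In particular $\sum_kc_{kl}=0$ for each $l$. Suppose given also numbers $0\ge\nu_1\ge\dots\ge\nu_L\ge-2$, and put $G=\sum_l\nu_l\psi_l$. This function is concave on $[-2,2]$.

Fix $\eta>0$, depending only on $K$ and $\alpha_0$, such that

$$(1-\eta)^K\ge\tfrac{15}{16},\qquad (K+2)\eta\le\tfrac12\min(\alpha_0,1-\alpha_0),$$

and set $\kappa=\eta/8$.

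The project carries a *label*, which is of one of three kinds:

- a *level* $l\in\{1,\dots,L\}$;
- a *record* $(l,i,k)$, with $i\in\{1,2\}$ and $1\le k\le K$;
- the *idle* label $*$.

If the label is not a level, the project also carries a *sign*, $+$ or $-$. The label and sign make up the state.

At each step, with probability $1-\eta$, the label advances along the path

$$l\to(l,i,1)\to(l,i,2)\to\dots\to(l,i,K)\to *\to *,$$

where $i=1$ if the project was operated at level $l$ and $i=2$ if it was rested there. Otherwise the label restarts. The restart probability $\eta$ is shared out as $\kappa|J_l|$ to level $l$, which accounts for half of it, and the remainder equally among the other labels.

If the new label $y$ is not a level, a new sign is drawn. It is $+$ with probability $q(y)$, where

$$q(l,1,k)=\tfrac12\Big[1-\frac{c_{kl}}{(1-\eta)^{k}}\Big],\qquad q(l,2,k)=\tfrac12\Big[1+\frac{c_{kl}}{(1-\eta)^{k}}\Big].\tag{4}$$

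These numbers lie in $[\frac1{30},\frac{29}{30}]$.

It remains to choose $q(*)$. Let $\pi(*)$ be the equilibrium probability of the idle label, and $\pi(l,k)$ that of the pair of records $(l,1,k)$, $(l,2,k)$. These do not depend on the policy. The probabilities of the two records differ by $(1-\eta)^k$ times a quantity independent of $k$. By (3) and (4), the equilibrium probability of the sign $+$ is therefore

$$\bar H=q(*)\pi(*)+\tfrac12\sum_{l,k}\pi(l,k)$$

under every policy. Since $\pi(*)\ge1-(K+1)\eta$, we can choose $q(*)\in[\alpha_0/2,(1+\alpha_0)/2]$ so that $\bar H=\alpha_0-2\kappa$. The project is then positive.

Finally, put $M=K+3$ and assign distinct numbers $M_x\in[M,M+1]$ to the signed states $x$. The rewards are

$$(g_1,g_2)=\begin{cases}(0,-M_x)&\text{in a state $x$ of sign $+$,}\\(\nu_l,0)&\text{at level $l$,}\\(-M_x,0)&\text{in a state $x$ of sign $-$.}\end{cases}$$

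**Proposition 3.** *The delay project is indexable, with index $g_1-g_2$. Moreover $r(\alpha_0+\kappa\theta)=\kappa G(\theta)$ for $|\theta|<2$.*

*Proof.* In a signed state the action does not affect the transition, so rest is optimal exactly when $\nu\ge g_1-g_2$. For a label $y$ which is not a level, let

$$w(y)=q(y)\max(0,\nu-M_{y+})+(1-q(y))\max(-M_{y-},\nu).$$

This is the best immediate reward, including subsidy, averaged over the sign. The two paths leaving level $l$ have the same restart law and merge at $*$. Iterating (1) along them, we find that the advantage of operation over rest at level $l$ is

$$\nu_l-\nu+\sum_{k=1}^K(1-\eta)^k\,[w(l,1,k)-w(l,2,k)].\tag{5}$$

If every $M_x$ equalled $M$, the sum would be a multiple of $\sum_kc_{kl}=0$. Restoring the actual $M_x$ changes nothing when $|\nu|\le M$, and otherwise changes the sum by at most $K$. In the latter case $|\nu_l-\nu|>K$. So (5) always has the sign of $\nu_l-\nu$, which proves the first assertion.

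Now consider the policy which operates at $+$, rests at $-$, and operates at level $l$ with probability $\psi_l(\theta)/|J_l|$. Its average activity is $\bar H+\kappa(\theta+2)=\alpha_0+\kappa\theta$, and its average reward is $\kappa G(\theta)$. It is optimal under the subsidy $\nu_l$ for which $\theta\in J_l$. The second assertion follows. ∎

The index policy thus serves first the projects of sign $+$, then the levels in the order $1,\dots,L$, and then the projects of sign $-$. If some of the $\nu_l$ coincide we retain this order.

Let $H_t$ be the fraction of projects with sign $+$ at time $t$, and define

$$s_t=-2+\frac{m/n-H_t}{\kappa},\qquad \theta=\frac{m/n-\alpha_0}{\kappa}.$$

The *signal* $s_t$ measures the capacity left over for the levels.

Let $\mathcal F_t$ denote the history of states and actions up to time $t$, and $\mathcal F_t^-$ the history $\mathcal F_{t-1}$ together with the labels, but not the signs, at time $t$. Let $X_t(y)$ be the fraction of projects with label $y$. The two sources of noise are measured by

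$$W_t=\sum_y\big|X_t(y)-E[X_t(y)\mid\mathcal F_{t-1}]\big|,\qquad \zeta_t=-\frac{H_t-E[H_t\mid\mathcal F_t^-]}{\kappa}.$$

**Proposition 4.** *Under the index policy*

$$s_t=\theta+\sum_{k=1}^K\phi_k(s_{t-k})+\xi_t,\qquad \xi_t=e_t+\zeta_t,\tag{6}$$

*where $e_t$ is $\mathcal F_t^-$-measurable and $|e_t|\le C(W_t+\dots+W_{t-K})$. Furthermore:*

(a) *Both $P(W_t>x\mid\mathcal F_{t-1})$ and $P(|\zeta_t|>x\mid\mathcal F_t^-)$ are at most $C\exp(-cnx^2)$ for $x>0$.*

(b) *For fixed $u\in(0,u_0]$ and large $n$, on the event $W_t\le\frac14$, we have $P(\pm\zeta_t\ge u\mid\mathcal F_t^-)\ge\exp(-Cu^2n)$ for either sign.*

(c) *For fixed $x_0,x_1>0$ and large $n$, on the same event, $P(|\sqrt n\,\zeta_t-x|\le x_0\mid\mathcal F_t^-)$ is bounded away from zero, uniformly in $n$, $m$ and $|x|\le x_1$.*

*The positive constants $C,c,u_0$ depend only on $K$, $L$ and $\alpha_0$.*

*Proof.* The fraction of the population which is at level $l$ and is operated is

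$$Y_t(l)=\operatorname{median}\Big\{0,\ \kappa(s_t+2)-\sum_{j<l}X_t(j),\ X_t(l)\Big\}.$$

Since $E[X_t(j)\mid\mathcal F_{t-1}]=\kappa|J_j|$ for each level $j$, we have

$$|Y_t(l)-\kappa\psi_l(s_t)|\le W_t.\tag{7}$$

Trace the records back through $k$ transitions. With errors at most $C(W_t+\dots+W_{t-K})$ we obtain

$$\begin{aligned}X_t(l,1,k)+X_t(l,2,k)&\approx\pi(l,k),\\ X_t(l,1,k)-X_t(l,2,k)&\approx(1-\eta)^k\kappa\,[2\psi_l(s_{t-k})-|J_l|],\end{aligned}$$

and hence also $X_t(*)\approx\pi(*)$. By (3) and (4), to the same accuracy,

$$E[H_t\mid\mathcal F_t^-]\approx\bar H-\kappa\sum_{k,l}c_{kl}\psi_l(s_{t-k})=\bar H-\kappa\sum_k\phi_k(s_{t-k}).$$

As $\bar H=\alpha_0-2\kappa$, this gives (6).

Assertion (a) is Hoeffding's inequality. If $W_t\le\frac14$ then at least $n/2$ projects draw signs at time $t$. They do so independently, with probabilities bounded away from $0$ and $1$. Assertion (c) follows from the Berry–Esseen theorem.

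For (b), shift each of these probabilities by $3\kappa u$ in the required direction. This is possible, with the probabilities still bounded away from $0$ and $1$, if $u_0$ is small. The shifted law $Q$ gives the event $S$ in question probability at least $\frac12$ for large $n$, and has relative entropy $D(Q\|P)=O(u^2n)$. Now use the standard inequality $-Q(S)\log P(S)\le D(Q\|P)+\log2$. ∎

## 4. A clock and a register

Put $\lambda=\frac74$. For a number $h\in[0.93,0.97]$, to be chosen later, define

$$\tau(z)=1-\lambda|z|,\qquad \tau_h(z)=\operatorname{median}\{-1,\tau(z),h\},\qquad p=(1-h)/\lambda.$$

The tent map $\tau$ takes $[-1,1]$ into itself. On that interval $\tau_h$ agrees with $\tau$, except on the flat top $[-p,p]$, where it equals $h$. Note that $0.01\le p\le0.04$.

We wish the population to iterate $\tau_h$. A single lag in (6) cannot supply the slope $\lambda$, so we shall hold two copies of the argument and add their contributions. We shall also measure $\theta$ and subtract it. A clock of period four keeps these tasks apart.

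Let $\sigma_t=+1,+1,-1,-1$ for $t\equiv0,1,2,3\pmod4$. For a small $\delta\in(0,\frac1{100}]$ put

$$B_t=\tfrac32\sigma_t+6\delta\sigma_{t-1}.$$

The four values $B_0,\dots,B_3$ have sum zero and are at least $12\delta$ apart, and $B_1$ is the greatest. Define

$$\chi(s)=\operatorname{median}\{-1,s,1\},$$

$$U(s)=\frac\delta2\Big[1+\tau_h\Big(\frac{B_0-s}{\delta}-1\Big)\Big],\qquad V(s)=\frac\delta2\Big[1+\tau_h\Big(\frac{s-B_1}{\delta}-1\Big)\Big].$$

Let $Z(s)$ equal $s-B_2$ for $|s-B_2|\le\delta$, vanish for $|s-B_2|\ge2\delta$, and be interpolated linearly between these ranges. Then $0\le U,V\le\delta$ and $|Z|\le\delta$. The functions $U,V,Z$ vanish at distances exceeding $3\delta$ from $B_0,B_1,B_2$ respectively.

Write $\chi_t$ for $\chi(s_t)$, and similarly for $U,V,Z$. We take $K=13$ and choose the $\phi_k$ so that (6) reads

$$\begin{aligned}s_t=\theta+\xi_t&+\tfrac34(\chi_{t-4}-\chi_{t-2})+3\delta(\chi_{t-1}-\chi_{t-3})\\&+(U_{t-5}-U_{t-4})+(V_{t-4}-V_{t-3})\\&+\tfrac12(Z_{t-1}+Z_{t-5}+Z_{t-9}+Z_{t-13})\\&-\tfrac12(Z_{t-2}+Z_{t-3}+Z_{t-6}+Z_{t-7}).\end{aligned}\tag{8}$$

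The four functions vary on disjoint intervals, and the coefficients of each sum to zero, so (3) holds. They have 14 corners in all. We divide $[-2,2]$ at these and at the further point $s^*=B_1+\frac32\delta$. Thus $L=16$, and the number of states is $L+2(2LK+1)=850$.

Let $I=\{\alpha:|\alpha-\alpha_0|<\kappa\delta/2\}$. From now on $m/n\in I$, so that $|\theta|<\delta/2$, and all estimates are uniform in such $m$. By (8),

$$\big|s_t-\tfrac34(\chi_{t-4}-\chi_{t-2})-\xi_t\big|\le13\delta.\tag{9}$$

**Definition.** The population is *locked* at time $t$ if, for some time-shift $\sigma'$ of $\sigma$, we have $\sigma'_js_j\ge1$ for $j=t-3,\dots,t$.

By (9), a lock persists to time $t+1$, with the same $\sigma'$, provided $|\xi_{t+1}|\le\frac14$.

**Proposition 5.** *There is a choice of $\delta$, depending only on $\alpha_0$, for which the equilibrium probability of being locked tends to $1$ as $n\to\infty$.*

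The proof is given in the Appendix. Fix this $\delta$; constants may henceforth depend on it.

Consider the population in equilibrium. Let $\Omega$ be the event that it is locked at time $-30$ and that

$$W_t,\ |\xi_t|\le n^{-1/2}\log n\qquad(-30<t\le4n+3).$$

By Propositions 4(a) and 5, $P(\Omega)\to1$. Move the time origin forward by at most three steps so that the pattern of the lock, if there is one, is $\sigma$ itself. The amount of this shift is known at time $-30$, so the conditional estimates of Proposition 4 remain valid thereafter.

On $\Omega$, for large $n$, we have $\chi_t=\sigma_t$ throughout. The terms in $\chi$ in (8) then add up to $B_t$, and so $|s_t-B_t|\le7\delta$. It follows that $U_t$, $V_t$ and $Z_t$ vanish unless $t\equiv0$, $1$ and $2$ respectively.

When $t\equiv2$, all the terms in $U,V,Z$ in (8) are therefore zero, and hence $Z_t=\theta+\xi_t$. Substituting this at the other times we obtain, for $0\le k<n$,

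$$\begin{aligned}s_{4k}&=B_0-\delta(1+z_k+\rho_k),& s_{4k+2}&=B_2+\theta+o(1),\\ s_{4k+1}&=B_1+\delta(1+z_k+\rho_k'),& s_{4k+3}&=B_3+3\theta+o(1).\end{aligned}\tag{10}$$

Here the *register* $z_k$ is given by $\delta(1+z_k)=U_{4k-4}+V_{4k-3}$, and

$$\delta\rho_k=-\xi_{4k}+\tfrac12(\xi_{4k-2}+\xi_{4k-6}),\qquad \delta\rho'_k=\xi_{4k+1}-\tfrac12(\xi_{4k-2}+\xi_{4k-6}).\tag{11}$$

From the definitions of $U$ and $V$,

$$z_{k+1}=\tfrac12\big[\tau_h(z_k+\rho_k)+\tau_h(z_k+\rho_k')\big].\tag{12}$$

The quantity $\theta$ has cancelled. This is why one project will serve for a whole interval of values of $\alpha$.

Off $\Omega$ we retain the definition of $z_0$, and use (11) and (12) to define the later $z_k$. Thus $z_k$ always lies in $[-1,1]$ and is $\mathcal F_{4k-3}$-measurable.

## 5. The tent map with a flat top

Define $T=\log n/(2\log\lambda)$, so that $\lambda^T=\sqrt n$. We show that the register spends almost all its time repeating the first $T$ points of the orbit of $h$.

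**Proposition 6.** *Suppose that $|\tau^j(h)|\ge\frac1{10}$ for all $j\ge0$. Then, for every Lipschitz function $\Gamma$ on $[-1,1]$,*

$$E\Big[\frac1n\sum_{0\le k<n}\Gamma(z_k)\Big]=\frac1T\sum_{0\le j<T}\Gamma(\tau^j(h))+o(1).$$

*Proof.* Call $k$ a *reset* if $|z_k|\le p+n^{-1/2}\log n$.

*The orbit is followed after each reset.* By hypothesis $h$ has the same orbit under $\tau_h$ as under $\tau$. The map $\tau_h$ has Lipschitz constant $\lambda$. So on $\Omega$, if $k$ is a reset and $k+1+j<n$, equation (12) gives

$$|z_{k+1+j}-\tau^j(h)|\le C\lambda^jn^{-1/2}\log n.\tag{13}$$

Put $T'=\lfloor T-2\log\log n/\log\lambda\rfloor$. For $j<T'$ the bound (13) is $O(1/\log n)$. Since $p\le0.04$, the *stretch* $k+1,\dots,k+T'$ contains no reset. On $\Omega$, the stretches following different resets are thus disjoint.

*Resets are frequent.* We claim that, for each $\varepsilon'>0$ and all large $n$, any given block of $\lceil(1+\varepsilon')T\rceil$ consecutive values of $k$ contains a reset with probability at least $1-\varepsilon'$.

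Fix $A\ge2$. For each $z\in[-1,1]$ choose an interval of length $An^{-1/2}$ in $[-1,1]$ which contains $z$. Each application of $\tau$ multiplies its length by $\lambda$ until its image contains $0$, and the length cannot exceed $2$. Hence there are a point $\hat z\in[-1,1]$ and an integer $j(z)\le T$ with

$$|\hat z-z|\le An^{-1/2},\qquad \tau^{j(z)}(\hat z)=0,\qquad \lambda^{j(z)}\le2\sqrt n/A.\tag{14}$$

Choose $D$, independently of $A$, so that the bound in Proposition 4(a) is at most $\frac12$ when $x=Dn^{-1/2}$. Say that $k$ is *aimed* if

1. the variables $W_t$ for $4k-19\le t\le4k+1$, and also $|\zeta_{4k-6}|$ and $|\zeta_{4k-2}|$, are all at most $Dn^{-1/2}$;
2. both $z_k+\rho_k$ and $z_k+\rho'_k$ lie within $n^{-1/2}$ of $\hat z_k$.

Examine these requirements in order of time. Each of those in 1 has conditional probability at least $\frac12$. Given the earlier requirements, those in 2 ask that $\sqrt n\,\zeta_t$, for $t=4k$ and $4k+1$, lie within $\delta$ of an $\mathcal F_t^-$-measurable number of modulus at most $\delta A+CD$. By Proposition 4(c), therefore,

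$$P(k\text{ is aimed}\mid\mathcal F_{4k-20})\ge c_A>0$$

for large $n$. Test every sixth value of $k$ among the first $\lfloor\varepsilon'T\rfloor$ in the block. Since $T\to\infty$, with probability $1-o(1)$ one of them is aimed.

Let $k$ be the first such value, condition on $\mathcal F_{4k+1}$, and write $j=j(z_k)$. If $j=0$ then $k$ is itself a reset. Otherwise, suppose that none of $k,\dots,k+j-1$ is a reset. Once $\log n\ge A$, the points $\hat z_k,z_{k+1},\dots,z_{k+j-1}$ then all lie off the flat top. By (12) and (14),

$$|z_{k+j}|\le\lambda^jn^{-1/2}+\sum_{i=1}^{j-1}\lambda^{j-i}\big(|\rho_{k+i}|+|\rho'_{k+i}|\big).\tag{15}$$

By (11) and Proposition 4, each bracket is bounded by a constant times a sum of boundedly many variables $W_t$ and $|\zeta_t|$. Each of these either lies in the future or is controlled by requirement 1; the variables $\zeta_{4k}$ and $\zeta_{4k+1}$ do not occur. Each bracket thus has conditional mean $O(n^{-1/2})$, uniformly in $A$.

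The right side of (15) consequently has conditional mean at most $C\lambda^jn^{-1/2}\le2C/A$, with $C$ independent of $A$. Unless it exceeds $p$, the value $k+j$ is a reset. So the conditional probability of no reset in $k,\dots,k+j$ is at most $2C/(Ap)$. Taking $A$ large proves the claim.

*Conclusion.* Cut $0,\dots,n-1$ into such blocks. The expected proportion of blocks containing a reset is at least $1-\varepsilon'$, and $P(\Omega)\to1$. On $\Omega$ every reset, except possibly the last, is followed by its own complete stretch of length $T'\sim T$. Counting only outcomes in $\Omega$, the expected proportion of $0,\dots,n-1$ covered by complete stretches is therefore at least

$$\frac{1-\varepsilon'}{1+\varepsilon'}-o(1).$$

Since $\varepsilon'$ is arbitrary, it tends to $1$. The assertion follows from (13). ∎

We next choose the orbit. It will divide its time between the fixed point $\frac4{11}$ of $\tau$ and the cycle $\{\frac{44}{65},-\frac{12}{65}\}$. Write

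$$\Gamma_0=\Gamma(\tfrac4{11}),\qquad \Gamma_1=\tfrac12\big[\Gamma(\tfrac{44}{65})+\Gamma(-\tfrac{12}{65})\big].$$

**Proposition 7.** *For each $a$ there is an $h\in[0.93,0.97]$ which satisfies the hypothesis of Proposition 6 and is such that, for every Lipschitz $\Gamma$,*

$$\frac1T\sum_{0\le j<T}\Gamma(\tau^j(h))=\Gamma_0+(\Gamma_1-\Gamma_0)\,\bar a(\log n)+o(1).$$

*Proof.* The maps

$$\beta_0(v)=\frac{12+16v}{49},\qquad \beta_1(v)=\frac{44-16v}{49}$$

are contractions of $[\frac13,\frac45]$ into itself, with fixed points $\frac4{11}$ and $\frac{44}{65}$. For $v$ in this interval,

$$\tau(\beta_i(v))=(-1)^i\,\tfrac47(1-v),\qquad \tau^2(\beta_i(v))=v.$$

Given binary digits $i_1,i_2,\dots$ with $i_1=i_2=1$, let

$$v=\lim_{N\to\infty}\beta_{i_1}\circ\dots\circ\beta_{i_N}(\tfrac12),\qquad h=\tfrac47(1+v).$$

Then $v\in[0.64,0.691]$, so $h\in[0.93,0.97]$. We have $\tau(h)=-v$, after which the orbit of $h$ joins that of $v$. Every point of it has modulus at least $\frac47\cdot\frac15>\frac1{10}$.

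To choose the digits, put $S(N)=N\,\bar a(4N\log\lambda)$. The increments of $S$ lie in $[0,1]$. Cut the positive integers into consecutive runs of lengths $2,3,4,\dots$. Fill the first run with ones. Fill each later run with ones if the sum of the preceding digits is less than the corresponding value of $S$, and with zeros otherwise. By induction the discrepancy never exceeds the length of the current run, so

$$i_1+\dots+i_N=S(N)+O(\sqrt N).$$

If $i_{j+1}=\dots=i_{j+b}=i$, then $\tau^{2j}(v)$ is within $(16/49)^b$ of the fixed point of $\beta_i$. Replacing the orbit by the appropriate periodic orbit thus causes a bounded error in each run. The first $N$ digits meet $O(\sqrt N)$ runs. Hence

$$\sum_{0\le j<2N}\Gamma(\tau^j(h))=2N\Gamma_0+2S(N)(\Gamma_1-\Gamma_0)+O(\sqrt N).$$

Take $N=\lfloor T/2\rfloor$, for which $4N\log\lambda=\log n+O(1)$. ∎

## 6. The reward

*Proof of Proposition 1.* Take the project of Section 4, with $h$ from Proposition 7. We have still to choose the $\nu_l$. They affect neither the transition probabilities nor the order of service, so $\kappa$ and $\delta$ do not depend on them. For a small $\varepsilon_1\in(0,\frac1{16}]$ put

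$$\nu_l=\begin{cases}-\varepsilon_1l&\text{if $J_l$ lies to the left of $s^*$,}\\-1-\varepsilon_1l&\text{if $J_l$ lies to the right of $s^*$.}\end{cases}$$

All indices are then distinct, and $G(s)=-(s-s^*)^++O(\varepsilon_1)$ on $[-2,2]$.

On $\Omega$ we have $|s_t|\le\frac74$, while the levels hold a fraction $4\kappa+o(1)$ of the population. So all projects of sign $+$ are operated and all of sign $-$ are rested. By (7), the reward per project at time $t$ is

$$\sum_l\nu_lY_t(l)=\kappa G(s_t)+o(1).$$

Now $R_{\rm ind}(m)/n$ is the expected average reward per project over $0\le t<4n$, to within the $O(1/n)$ caused by our shift of origin. Rewards are bounded and $P(\Omega)\to1$. We may therefore apply (10) and Propositions 6 and 7, with

$$\Gamma(z)=G(B_0-\delta(1+z))+G(B_1+\delta(1+z))=-\delta(z-\tfrac12)^++O(\varepsilon_1).$$

This yields

$$\frac{R_{\rm ind}(m)}n=\frac\kappa4\big[\Gamma_0+G(B_2+\theta)+G(B_3+3\theta)\big]-\Delta\,\bar a(\log n)+o(1),\tag{16}$$

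where

$$\Delta=\frac\kappa4(\Gamma_0-\Gamma_1)=\frac{23\kappa\delta}{1040}+O(\varepsilon_1).$$

By Proposition 3, $r(m/n)=\kappa G(\theta)$. Let $d(m/n)$ be the excess of this over the first term on the right of (16). That term is $\kappa$ times the mean of $G$ at four points whose mean is $\theta$. Since $G$ is concave, $d\ge0$. These four points and $\theta$ all lie to the left of $s^*$, so $d$ and $r$ are $O(\varepsilon_1)$ on $I$. Plainly $d$ is continuous and $r\le0$.

Choose $\varepsilon_1$ so small that $\Delta>0$ and $d,|r|\le\varepsilon\Delta$ on $I$, and divide all rewards by $\Delta$. This gives (2). If ties are allowed, take $\varepsilon_1=0$ and serve the levels in order; then $d=0$. ∎

The example has limitations. The interval $I$ is short. The oscillation, although it can be made large compared with the optimal cost, is small compared with the largest one-step cost. Also, $h$ is a real number chosen exactly, and we make no claim that the effect survives perturbation of the transition probabilities. We do not know whether $r_{\rm ind}(\alpha)$ exists for almost every project, for every positive project with rational data, or for every irreducible project in continuous time. What is settled is that indexability and positivity together do not secure its existence in discrete time.

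## Appendix: Proof of Proposition 5

We compare the exponential cost of gaining a lock with that of losing one, in the manner of Freidlin and Wentzell (1984). We begin with a deterministic statement.

*For $0<u\le\frac14$ there is an integer $J=O(\log(1/u))$ with the following property. For any $v_0,v_1$ there is a sign $\iota$ such that every continuation satisfying*

$$\iota v_j\ge\tfrac34\,\iota\,[\chi(v_{j-1})+\chi(v_{j-2})]+u\qquad(2\le j\le J)\tag{17}$$

*has $\iota v_{J-1}\ge1$ and $\iota v_J\ge1$.*

To see this, let $x_0=\chi(v_0)$, $x_1=\chi(v_1)$ and $x_j=\chi(\frac34(x_{j-1}+x_{j-2}))$. As long as the $x_j$ alternate strictly in sign, $|x_j|\le\frac34|x_{j-2}|$. Once two consecutive terms are both non-negative, or both non-positive, all later terms are so too. There is therefore a sign $\iota$ with $\iota x_j\ge-(\frac34)^{\lfloor j/2\rfloor}$ for all $j$. By symmetry suppose that $\iota=+1$.

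By (17) and induction, $\chi(v_j)\ge x_j$. Using (17) again,

$$v_j\ge u-\tfrac32(\tfrac34)^{\lfloor j/2\rfloor-1},$$

which is at least $u/2$ after $O(\log(1/u))$ steps. Put $\mu_j=\min\{\chi(v_{j-1}),\chi(v_j)\}$. Once $\mu_j\ge u/2$, inequality (17) shows that $\mu_j$ is non-decreasing and that $\mu_{j+2}\ge\min(1,\frac32\mu_j)$. It therefore reaches $1$ in a further $O(\log(1/u))$ steps, which proves the statement.

Now suppose that $3u\le u_0$ and $13\delta\le u$, and put $N=K+2J-2$. Apply the statement to the two sequences

$$v_j=(-1)^js_{K-3+2j}\qquad\text{and}\qquad v_j=(-1)^js_{K-2+2j}.$$

The two signs so obtained determine an $\mathcal F_K$-measurable pattern $\sigma'$ with $\sigma'_{t+2}=-\sigma'_t$. Every such pattern is a time-shift of $\sigma$. By (9), both sequences satisfy (17) if

$$|e_t|\le u\quad\text{and}\quad\sigma'_t\zeta_t\ge3u\qquad(K<t\le N),$$

and the population is then locked at time $N$.

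For large $n$ the condition on $e_t$ holds if $W_t\le n^{-1/3}$ for $1\le t\le N$. Each of these events has conditional probability at least $\frac12$. Write $\mathcal L_t$ for the event of being locked at time $t$. Proposition 4(b) gives

$$P(\mathcal L_N\mid\mathcal F_0)\ge2^{-N}\exp(-9Cu^2Nn).\tag{18}$$

On the other hand, a lock can be lost only when $|\xi_t|>\frac14$. By Proposition 4(a) this has equilibrium probability at most $C'\exp(-c'n)$. In equilibrium $P(\mathcal L_0)=P(\mathcal L_N)$, so

$$P(\mathcal L_0^c\cap\mathcal L_N)=P(\mathcal L_0\cap\mathcal L_N^c)\le NC'\exp(-c'n).$$

Combining this with (18),

$$P(\mathcal L_0^c)\le2^NNC'\exp\big[-(c'-9Cu^2N)\,n\big].$$

Since $K=13$ and $L=16$ are fixed, the constants $C,C',c',u_0$ depend only on $\alpha_0$. In particular they do not depend on $\delta$. As $u\to0$ we have $u^2N=O(u^2\log(1/u))\to0$. Choose $u$ so that $9Cu^2N<c'$, and then take $\delta=\min(u/13,\frac1{100})$. It follows that $P(\mathcal L_0^c)\to0$. ∎
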